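# Local acceleration of NMF multiplicative updates by a constant exponent: a sharp factor of four for the Kullback-Leibler divergence, and an unbounded factor for the other β-divergences

Claude

*Autonomous unpublished manuscript*

*Accélération locale des mises à jour multiplicatives de la NMF par un exposant constant*

**Abstract**

Badeau, Bertin and Vincent observed that the alternating multiplicative updates for non-negative matrix factorization (NMF) become faster when their ratios are raised to a well-chosen power $\eta\in]0,2[$. We determine how large this gain can be. We consider local minima where the approximation and both terms of each ratio are positive, and we measure the rate $\rho(\eta)$ by the eigenvalues of the Jacobian matrix other than 1. For the Kullback-Leibler divergence, we prove that $\rho(\eta)\ge\rho(1)^4$, whatever the data and the dimensions, and that the constant 4 is optimal. No other β-divergence has such a barrier: for every real $\beta\neq1$, we construct problems of size at most $3\times3$ where $\rho(1)\to1$ and $1-\rho(\eta)\ge(2-o(1))\sqrt{1-\rho(1)}$ for a suitable $\eta$. For $\beta\in]1,2]$, this is optimal within a factor of two.

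**Index Terms**

Non-negative matrix factorization, multiplicative updates, over-relaxation, convergence rate, lower bounds.

**Résumé**

Nous étudions le gain de vitesse locale qu'un exposant constant apporte aux mises à jour multiplicatives alternées de la NMF, en un minimum local où l'approximation et les deux termes de chaque quotient sont strictement positifs. Pour la divergence de Kullback-Leibler, ce gain ne dépasse jamais un facteur quatre, et cette constante est optimale. Pour toute autre β-divergence, il peut être arbitrairement grand.

**Mots clés**

Factorisation en matrices positives, mises à jour multiplicatives, surrelaxation, vitesse de convergence, bornes inférieures.

## I. INTRODUCTION

Non-negative matrix factorization approximates an $F\times T$ non-negative matrix $V$ by a product $WH$ of non-negative matrices, of inner dimension $K<\min(F,T)$. The error is usually measured by a β-divergence. This family contains the Euclidean ($\beta=2$), Kullback-Leibler (KL, $\beta=1$) and Itakura-Saito ($\beta=0$) cases. The multiplicative updates of Lee and Seung [7] are a standard way of minimizing this error, and they are often slow.

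Badeau, Bertin and Vincent [1] analyzed a variant in which the multiplicative ratios are raised to a power $\eta$. In their experiment on unsupervised NMF, with $\beta=1$, $F=T=3$ and $K=2$, the best rate is reached at $\eta\approx1.875$. They concluded by proposing to design algorithms with an optimal exponent, and to study how the rate depends on the decomposition of the gradient into two non-negative terms. This raises the question of how much there is to gain. Earlier work suggests different answers:

- When all variables are updated at once, as in the expectation-maximization (EM) algorithm, over-relaxation is locally convergent for steps below 2 [5], [6], [11]. The linearized iteration is then a preconditioned gradient descent, and such steps gain a factor of about two at most on slow problems.
- When two blocks are minimized exactly in turn, Young's theory of successive over-relaxation [14] turns a small spectral gap $\delta$ into about $2\sqrt\delta$. This theory has been applied to the Sinkhorn algorithm [8], [13], to operator scaling [12] and to alternating low-rank optimization [10].
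- For NMF, descent and stationarity results are available for suitable exponents [4], [15], and [1] locates the eigenvalues of the Jacobian matrix with respect to the unit circle. These results do not compare the best rate with the standard one.

Unsupervised NMF belongs to neither of the first two classes: it alternates between two blocks, and in general minimizes neither exactly. We show that the answer depends on the divergence. Call *speed-up* the factor by which the best constant exponent divides the asymptotic number of iterations. At local minima satisfying the positivity conditions of Assumption 1 below, we obtain the following results.

- *KL divergence:* the speed-up is at most 4. As the standard rate tends to 1, its possible limits are exactly the numbers in $[2,4]$, and they all occur with $F=T=3$ and $K=2$.
- *Other divergences:* for every real $\beta\ne1$, however close to 1, Young's square-root gain occurs, so the speed-up is unbounded. For $\beta\in]1,2]$, no gain of a larger order is possible.
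- *Decomposition of the gradient:* for $\beta\in[1,2]$, adding a non-negative function to both terms does not improve the rate, as long as this rate exceeds $\eta-1$.

Section II defines the rate and linearizes the algorithm. Section III reduces the dependence on $\eta$ to a scalar equation, and section IV applies this equation to the KL divergence. The extremal examples are presented in section V, and conclusions are drawn in section VI. The longer proofs are gathered in the Appendix.

## II. THEORETICAL BACKGROUND

### A. Multiplicative updates with an exponent step size

Let $x=(W,H)$, $Y=WH$ and $J(x)=\sum_{f,t}d_\beta(v_{ft}|y_{ft})$, where the β-divergence satisfies $\partial_y d_\beta(v|y)=y^{\beta-1}-vy^{\beta-2}$. Then $\nabla J=p-m$, with

$$p^w_{fk}=\sum_t y_{ft}^{\beta-1}h_{kt},\qquad m^w_{fk}=\sum_t v_{ft}y_{ft}^{\beta-2}h_{kt},$$

and symmetric expressions for $p^h_{kt}$ and $m^h_{kt}$. One iteration performs

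$$w_{fk}\leftarrow w_{fk}\left(\frac{m^w_{fk}}{p^w_{fk}}\right)^{\eta},\qquad\text{then}\qquad h_{kt}\leftarrow h_{kt}\left(\frac{m^h_{kt}}{p^h_{kt}}\right)^{\eta},\tag{1}$$

where the second ratio is computed with the new matrix $W$.

**Assumption 1.** The point $x$ is a local minimum of $J$ in the non-negative orthant, $K<\min(F,T)$, and all entries of $WH$, $p(x)$ and $m(x)$ are positive.

Such a point is fixed by (1), and it is unstable if $\eta\notin[0,2]$ [1, Proposition 17]. Throughout the paper, $\eta$ belongs to the open interval $]0,2[$.

### B. Convergence rate and speed-up

Because of the invariances of the factorization, 1 is always an eigenvalue of the Jacobian matrix of (1). We discard it, following [1, section V-B].

**Definition 1.** The *rate* $\rho(\eta)$ is the largest magnitude of an eigenvalue, other than 1, of the Jacobian matrix of (1) at $x$. Let $\rho_{\rm opt}=\inf_\eta\rho(\eta)$. If $0<\rho(1)<1$, the *speed-up* is

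$$S=\frac{\ln\rho_{\rm opt}}{\ln\rho(1)}.$$

Our bounds only require Assumption 1. Our examples satisfy a stronger condition.

**Definition 2.** A *regular example* consists of a positive matrix $V$ and a local minimum $(W,H)$ with positive factors of rank $K$, at which the kernel of $\nabla^2J$ has dimension $K^2$.

In a regular example, this kernel is the tangent space to the manifold of equivalent factorizations $(WG,G^{-1}H)$, and $\rho(\eta)$ is the linear rate transverse to this manifold.

### C. Linearization

We represent a perturbation $\delta x$ of the positive entries of $x$ by the vector $z$ with coordinates $z_i=\sqrt{p_i/x_i}\,\delta x_i$. Let $P$ be the Hessian matrix of $J$ in these coordinates. Separating the entries of $W$ from those of $H$, we write

$$P=\begin{bmatrix}P^w&C\\C^T&P^h\end{bmatrix},\qquad B=\begin{bmatrix}P^w&0\\0&P^h\end{bmatrix},\qquad L=\begin{bmatrix}0&0\\C^T&0\end{bmatrix}.$$

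For a positive diagonal matrix $\Theta$, let

$$M(\Theta)=I-(\Theta^{-1}+L)^{-1}P.$$

**Notation 1.** We write $A[z]=z^TAz$, and $\preceq$ denotes the order of symmetric matrices. A block matrix $P$ is *admissible* if $P\succeq0$, $P\ne0$ and $B\preceq I$. We let $\kappa=\dim\ker P$, and we denote by $\rho_+(\eta)$ the largest magnitude of an eigenvalue of $M(\eta I)$ other than 1. Finally, $\rho_0$ is the largest ratio $m_i/p_i$ that is lower than 1, or 0 if there is none.

The following lemma is essentially contained in [1].

**Lemma 1.** *Under Assumption 1, $\rho(\eta)=\max(\rho_+(\eta),\rho_0^\eta)$, and $(1-\eta)^2$ is an eigenvalue of $M(\eta I)$. If $\beta\in[1,2]$, then $P$ is admissible.*

*Proof:* A zero entry has the linearized update $\delta x_i\leftarrow(m_i/p_i)^\eta\delta x_i$, where $m_i\le p_i$ by optimality. The Jacobian matrix is therefore block triangular. A positive entry has $m_i=p_i$, and its linearized update is $\delta x_i\leftarrow\delta x_i-\eta(x_i/p_i)\,\delta(\nabla_iJ)$. Applying this to the two blocks in turn yields $M(\eta I)$.

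Iteration (1) preserves the family $(\alpha W,\alpha'H)$ and maps $\alpha\alpha'$ to $(\alpha\alpha')^{(1-\eta)^2}$. This gives the eigenvalue $(1-\eta)^2$, and in particular $P\neq0$. Optimality gives $P\succeq0$. Lemmas 13 and 14 of [1] state that $\|P^w\|_2=\|P^h\|_2=1$ for $\beta\in[1,2]$. ■

## III. ANALYSIS OF THE CONVERGENCE RATE

### A. A scalar characteristic equation

Young's theory covers the case $B=I$. To treat $B\preceq I$, we combine his substitution $\lambda=\tau^2$ with a minimax argument, in the spirit of Duffin's treatment of quadratic eigenvalue problems [3]. Define

$$Q_\eta(\tau)=\tau P+(1-\tau)B-\frac{1-\tau^2}{\eta}I.\tag{2}$$

Let $\psi(\tau)$ be the $(\kappa+1)$-th smallest eigenvalue of $\tau P+(1-\tau)B$. This function is continuous, does not depend on $\eta$, and satisfies $\psi(1)>0$. The rate is governed by the equation $\eta\psi(\tau)=1-\tau^2$.

**Proposition 2.** *Let $P$ be admissible. Then 1 is an eigenvalue of $M(\eta I)$ of algebraic multiplicity $\kappa$. Moreover, for $\tau\in]0,1[$:*

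- *(a) if $\eta\psi(\tau)\le1-\tau^2$, then $M(\Theta)$ has an eigenvalue in $[\tau^2,1[$ for every positive diagonal matrix $\Theta\preceq\eta I$;*
- *(b) if $\eta\psi(\tau)\ge1-\tau^2$ and $\tau^2\ge\eta-1$, then $\rho_+(\eta)\le\tau^2$.*

Proposition 2 is proved in Appendix A. Taking $\tau$ close to 1 in (b) shows that $\rho_+(\eta)<1$.

By the Courant-Fischer theorem, the condition on $\psi$ in (a) holds if $Q_\eta(\tau)\preceq0$ on a subspace of dimension $\kappa+1$. The one in (b) holds if $Q_\eta(\tau)\succeq0$ on a subspace of codimension $\kappa$.

**Lemma 3.** *Let $P$ be admissible, $\tau_1=\sqrt{\rho_+(1)}$ and $\tau\in]0,1[$.*

- *(i) The functions $\psi(\tau)/(1+\tau)$ and $(1-\psi(\tau))/\tau$ are non-increasing.*
- *(ii) If $\tau^2\ge\rho_+(\eta)$, then $\eta\psi(\tau)\ge1-\tau^2$. Equality holds if $\tau^2=\rho_+(\eta)>\eta-1$.*
- *(iii) If $\tau^2\ge\max(\rho_+(\eta),\eta-1)$, then $\tau_1\le2\tau/(1+\tau^2)$.*

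Lemma 3 is proved in Appendix A.

### B. Bounds for $\beta\in[1,2]$

**Proposition 4.** *Let $\beta\in[1,2]$, and suppose that Assumption 1 holds. Then*

$$\rho(\eta)\le\max\big(\eta-1,\ \rho(1)^\eta\big)\qquad\text{for }\eta\in]1,2[,\tag{3}$$

$$1-\rho(\eta)\le4\sqrt{1-\rho(1)}\qquad\text{for }\eta\in]0,2[.\tag{4}$$

*In particular, if $\rho(1)>0$, then $S\ge1+\rho(1)^2$.*

Proposition 4 is proved in Appendix A. Thus a factor close to 2 is always available on slow problems, and the gain is at most of square-root order.

### C. Choice of the functions $p$ and $m$

As noted in [1], one may replace $(p,m)$ by $(p+e,m+e)$, where $e$ is any non-negative, continuously differentiable vector function. Let $\rho^e(\eta)$ be the resulting rate.

**Proposition 5.** *Let $\beta\in[1,2]$, and suppose that Assumption 1 holds. If $\rho(\eta)>\eta-1$, then $\rho^e(\eta)\ge\rho(\eta)$ for every such function $e$.*

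*Proof:* In the proof of Lemma 1, each ratio $m_i/p_i<1$ is replaced by a number in $[m_i/p_i,1[$, so $\rho^e(\eta)\ge\rho_0^\eta$. Matrix $M(\eta I)$ is replaced by $M(\Theta)$, with $\Theta_{ii}=\eta p_i/(p_i+e_i)\le\eta$. If $\rho(\eta)=\rho_+(\eta)=\tau^2>0$, Lemma 3(ii) gives $\eta\psi(\tau)=1-\tau^2$, and Proposition 2(a) applies. ■

## IV. APPLICATION TO THE KULLBACK-LEIBLER DIVERGENCE

For $\beta=1$, the Hessian matrix is the difference between a complete information and a missing information, as in the theory of EM and its block variants [2], [9]. Moreover, the complete information couples $W$ and $H$ only through the total mass of each component. These two facts constrain the function $\psi$.

**Lemma 6.** *Let $\beta=1$, and suppose that Assumption 1 holds. Then $\rho(\eta)\ge|1-\eta|$, and there is $g\in]0,1]$ such that for all $\tau\in]0,1[$,*

$$\tfrac12(1+\tau)g\ \le\ \psi(\tau)\ \le\ \max\big(1-\tau,\ (1+\tau)g\big).\tag{5}$$

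Lemma 6 is proved in Appendix B. It leads to our first main result.

**Theorem 7.** *Let $\beta=1$, and suppose that Assumption 1 holds. Then*

$$\rho(\eta)\ge\rho(1)^4\qquad\text{for all }\eta\in]0,2[,$$

*so that $S\le4$ whenever $\rho(1)>0$. The optimal exponent exists, is unique, and equals $\eta_{\rm opt}=1+\rho_{\rm opt}$. For $\eta<\eta_{\rm opt}$, we also have $\rho^e(\eta)\ge\rho(1)^4$ for every function $e$ as in section III-C.*

Theorem 7 is proved in Appendix B.

## V. EXTREMAL EXAMPLES

### A. A model with four variables

Our examples come from approximating a $2\times2$ matrix by a rank-one matrix plus a fixed background in its $(2,2)$ entry. The rank-one term is $(a,1)^T(a',1)$, and it accounts for a fraction $\omega$ of this entry.

Precisely, let $a,a'>0$ and $\omega\in]0,1[$, and set

$$\mu_{11}=(aa')^\beta,\qquad\mu_{12}=a^\beta,\qquad\mu_{21}=a'^\beta,\qquad\mu_{22}=\omega^{1-\beta}.$$

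Choose a residual parameter $r$ such that

$$(-1)^{f+t}\,r<\mu_{ft}\qquad\text{for all }f,t\in\{1,2\},\tag{6}$$

and let $\ell=(1-\omega)(\mu_{22}-(2-\beta)r)$. The two blocks of variables are the relative perturbations $(u_1,u_2)$ and $(u'_1,u'_2)$ of the two factors. With $s_{ft}=u_f+u'_t$, define

$$\|z\|^2=\sum_{f,t}\mu_{ft}\big(u_f^2+u_t'^2\big),\qquad P^\circ[z]=\sum_{f,t}\big(\mu_{ft}+(-1)^{f+t}(\beta-1)r\big)s_{ft}^2-\ell s_{22}^2.\tag{7}$$

Here $z$ is the vector $(u,u')$, rescaled entrywise so that the first form is its squared Euclidean norm. The block diagonal part of $P^\circ$ is

$$B^\circ[z]=\|z\|^2-\ell\,(u_2^2+u_2'^2).\tag{8}$$

Dividing $\mu$, $r$ and $\ell$ by a common positive number leaves these matrices unchanged. We write $\rho^\circ(\eta)=\max(\rho_+(\eta),|1-\eta|)$, where $\rho_+$ is computed from $P^\circ$.

The next lemma shows that a second NMF component can play the role of the background.

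**Lemma 8.** *Let $\beta\in]0,2[$. Suppose that (6) holds, that $\ell\ge0$, and that $P^\circ\succeq0$ has a one-dimensional kernel. Then there is a sequence of regular examples with $F=T=3$ and $K=2$ whose rates converge to $\rho^\circ(\eta)$, uniformly on compact subsets of $]0,2[$.*

Lemma 8 is proved in Appendix C.

### B. Kullback-Leibler divergence

**Theorem 9.** *Let $\beta=1$. For every $S^\star\in[2,4]$, there is a sequence of regular examples with $F=T=3$ and $K=2$ such that $\rho(1)\to1$ and $S\to S^\star$.*

Theorem 9 is proved in Appendix C. By Proposition 4 and Theorem 7, no other limit is possible in any dimension. The proof shows that, as the model approaches the loss of local optimality, its speed-up tends to

$$S_\infty(a,a')=3-\frac1\Lambda+\frac{(a-a')^2}{\Lambda(\Lambda+1)},\qquad\Lambda=a+a'+1.\tag{9}$$

Symmetric models ($a=a'$) thus stay below 3, whereas $S_\infty(100,1)\approx3.92$.

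### C. Other β-divergences

The weights of the model satisfy

$$\frac{\mu_{11}\mu_{22}}{\mu_{12}\mu_{21}}=\omega^{1-\beta}.$$

They form a product measure only if $\beta=1$. For any other $\beta$, a strong background couples the two factors, and the barrier of Theorem 7 disappears.

**Theorem 10.** *For every real $\beta\ne1$, there is a sequence of regular examples such that $\rho(1)<1$, $\rho(1)\to1$ and*

$$\liminf\frac{1-\rho_{\rm opt}}{\sqrt{1-\rho(1)}}\ge2.$$

*In particular, $S\to+\infty$. One can take $F=T=3$ and $K=2$ if $\beta\in]0,2[$, and $F=T=2$ and $K=1$ otherwise.*

Theorem 10 is proved in Appendix C. The case $\beta\notin]0,2[$ is a direct application of Young's formula. For $\beta\in]1,2]$, the theorem matches (4) within a factor of two.

## VI. CONCLUSIONS

We have measured the local gain offered by the exponent step size of [1] in unsupervised NMF. Under Assumption 1, the supremum of the speed-up is exactly 4 for the KL divergence, and it is infinite for every other β-divergence. In the KL case, the optimal exponent equals one plus the optimal rate, and a larger asymptotic gain requires more than tuning a constant exponent.

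These results are local, and the $3\times3$ examples have entries of very different magnitudes, so they do not predict the gain on typical data. Two questions remain open. The best constant in (4) for $\beta\in]1,2]$ is only known to lie between 2 and 4. In addition, Proposition 5 does not cover the exponents for which $\rho(\eta)\le\eta-1$.

## APPENDIX

### A. Characteristic equation and general bounds

*Proof of Proposition 2:* Since $\Theta^{-1}+L$ is triangular,

$$\det(\lambda I-M(\Theta))=\det\Theta\,\det\big((\lambda-1)\Theta^{-1}+B+L^T+\lambda L\big).$$

Let $\lambda=\sigma^2\ne0$. Conjugating by $\mathrm{diag}(I,\sigma I)$ yields

$$\det(\sigma^2I-M(\Theta))=\det\Theta\,\det\big(\sigma P+(1-\sigma)B-(1-\sigma^2)\Theta^{-1}\big).\tag{10}$$

For $\Theta=\eta I$, the last matrix is $Q_\eta(\sigma)$. It equals $P$ at $\sigma=1$, where its derivative $P-B+\frac2\eta I$ is positive definite. Its determinant therefore vanishes there to order exactly $\kappa$, which gives the multiplicity.

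(a) The last matrix in (10) is $\preceq Q_\eta(\tau)$ at $\sigma=\tau$. Its $(\kappa+1)$-th smallest eigenvalue is thus non-positive at $\sigma=\tau$, and it is positive at $\sigma=1$. Hence it vanishes at some $\sigma\in[\tau,1[$.

(b) Let $\sigma^2\notin\{0,1\}$ be an eigenvalue of $M(\eta I)$, and let $z$ be a complex unit vector such that $Q_\eta(\sigma)z=0$. Then

$$\sigma^2+\eta\,z^*(P-B)z\,\sigma+\eta\,z^*Bz-1=0.$$

This equation has real coefficients. If $\sigma$ is not real, then $|\sigma|^2=\eta z^*Bz-1\le\eta-1\le\tau^2$.

Otherwise we may take $\sigma>0$. We have

$$\frac{d}{d\sigma}\frac{Q_\eta(\sigma)}{\sigma}=\frac{(\sigma^2+1)I-\eta B}{\eta\sigma^2}\succ0\qquad\text{for }\sigma>\tau.$$

The ordered eigenvalues of $Q_\eta(\sigma)/\sigma$ are therefore strictly increasing on $[\tau,+\infty[$, and at $\sigma=1$ they are those of $P$. For $\sigma>1$, they are all positive. For $\tau<\sigma<1$, the first $\kappa$ are negative, and the others are positive because $\eta\psi(\tau)\ge1-\tau^2$. As $Q_\eta(\sigma)$ is singular, we must have $\sigma\le\tau$. ■

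*Proof of Lemma 3:* Changing the sign of one block of variables turns $P$ into $2B-P$, so $2B\succeq P$. Consequently, both matrices

$$\frac{\tau P+(1-\tau)B}{1+\tau}=\frac P2+\frac{1-\tau}{1+\tau}\Big(B-\frac P2\Big),\qquad\frac{I-\tau P-(1-\tau)B}{\tau}=\frac{I-B}{\tau}+B-P$$

are non-increasing in $\tau$. This proves (i).

If $\eta\psi(\tau)<1-\tau^2$, Proposition 2(a) applies to a slightly larger value of $\tau$, so $\rho_+(\eta)>\tau^2$. If $\eta\psi(\tau)>1-\tau^2$ and $\tau^2>\eta-1$, Proposition 2(b) applies to a slightly smaller value, so $\rho_+(\eta)<\tau^2$. This proves (ii).

Assertion (iii) is clear if $\tau_1\le\tau$. Otherwise, (ii) gives $\psi(\tau_1)=1-\tau_1^2$ and $\psi(\tau)\ge(1-\tau^2)/(1+\tau^2)$. By (i),

$$\tau_1=\frac{1-\psi(\tau_1)}{\tau_1}\le\frac{1-\psi(\tau)}{\tau}\le\frac{2\tau}{1+\tau^2}.\qquad■$$

*Proof of Proposition 4:* Let $\eta>1$ and $\tau=\max(\sqrt{\eta-1},\tau_1^\eta)$. If $\tau\ge\tau_1$, Lemma 3(ii) gives $\psi(\tau)\ge1-\tau^2$. Otherwise, Lemma 3(i)-(ii) and Bernoulli's inequality give

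$$\eta\psi(\tau)\ge(1+\tau)\,\eta(1-\tau_1)\ge(1+\tau)(1-\tau_1^\eta)\ge1-\tau^2.$$

In both cases, $\rho_+(\eta)\le\tau^2$ by Proposition 2(b). Since $\rho_0\le\rho(1)$, this proves (3). Choosing $\eta=1+\rho(1)^2$ gives the bound on $S$.

We now prove (4). If $\rho(1)=\rho_0$, then $1-\rho(\eta)\le1-\rho_0^2\le2(1-\rho(1))$, which suffices. Otherwise $\rho(1)=\tau_1^2>0$. By Lemma 1, $\rho(\eta)\ge(1-\eta)^2$. Hence $\tau=\rho(\eta)^{1/4}$ is positive and satisfies the hypothesis of Lemma 3(iii). Therefore

$$\sqrt{1-\rho(1)}\ge\frac{1-\tau^2}{1+\tau^2}=\frac{1-\rho(\eta)}{(1+\tau^2)^2}\ge\frac{1-\rho(\eta)}4.\qquad■$$

### B. Kullback-Leibler divergence

*Proof of Lemma 6:* Since $K<F$, there is a vector $\alpha\ne0$ such that $\alpha^TW=0$. Consider the perturbation $\delta W=\mathrm{diag}(\alpha)W$, $\delta H=0$, which is non-zero because $WH$ is positive. The linearized update of $W$ multiplies it by $1-\eta$. Scaling the rows of $W$ does not change $m^h$, and the variation of $p^h_{kt}=\sum_fw_{fk}$ is zero. Hence $H$ is unchanged to first order, and $1-\eta$ is an eigenvalue.

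For the positive entries, let $u_{fk}=\delta w_{fk}/w_{fk}$, $u'_{kt}=\delta h_{kt}/h_{kt}$ and $s_{fkt}=u_{fk}+u'_{kt}$. Then $\|z\|^2=\sum w_{fk}h_{kt}(u_{fk}^2+u_{kt}'^2)$. The gradient vanishes on these entries, so the Hessian form may be computed in logarithmic coordinates. This gives $P=I_c-I_m$, where

$$I_c[z]=\sum_{f,k,t}w_{fk}h_{kt}\,s_{fkt}^2,\qquad I_m[z]=\sum_{f,t}v_{ft}\operatorname{Var}_k(s_{fkt}),$$

and the variance is taken under the probabilities $w_{fk}h_{kt}/y_{ft}$. Both forms are positive semi-definite, so each is at most twice its block diagonal part. The block diagonal part of $I_c$ is $I$, and that of $I_m$ is $I-B$. Thus

$$I_c\preceq2I,\qquad B\preceq I-\tfrac12I_m.\tag{11}$$

Let $\bar u_k$ and $\bar u'_k$ be the means of $u_{fk}$ and $u'_{kt}$ with weights $w_{fk}$ and $h_{kt}$, respectively. Then

$$I_c[z]=\|z\|^2+2\sum_k\Big(\sum_{f,t}w_{fk}h_{kt}\Big)\bar u_k\bar u'_k.$$

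Hence $I_c[z]\ge\|z\|^2$ on the subspace $\mathcal Y$ defined by $\bar u_k=\bar u'_k$ for all $k$. This subspace is complementary to the space $\mathcal N$ of scalings $u_{fk}=-u'_{kt}=\gamma_k$, which lies in the kernels of $I_c$ and $P$.

Diagonalize $P$ with respect to $I_c$ on $\mathcal Y$. The eigenvalues belong to $[0,1]$, and we let $g$ be the smallest positive one.

The eigenvectors with positive eigenvalues span a subspace of codimension $\kappa$ in the whole space, on which $P[z]\ge gI_c[z]\ge g\|z\|^2$. Since $\tau P+(1-\tau)B\succeq\frac{1+\tau}2P$, the lower bound in (5) follows.

The kernel of $P$ and one eigenvector associated with $g$ span a subspace of dimension $\kappa+1$, on which $P[z]\le gI_c[z]$ and $I_m[z]\ge(1-g)I_c[z]$. On this subspace, (11) gives

$$\tau P[z]+(1-\tau)B[z]\le(1-\tau)\|z\|^2+\Big(\tau g-\tfrac12(1-\tau)(1-g)\Big)I_c[z].$$

The right-hand side is affine in $I_c[z]\in[0,2\|z\|^2]$. Its values at the two endpoints are $(1-\tau)\|z\|^2$ and $(1+\tau)g\|z\|^2$, which proves the upper bound. ■

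*Proof of Theorem 7:* If $\rho(\eta)=0$, then $\eta=1$ by Lemma 6, and the inequality is trivial. Otherwise let $\tau=\sqrt{\rho(\eta)}\in]0,1[$. Since $\rho_0^4\le\rho_0^\eta\le\tau^2$, it suffices to prove that $\tau_1^4\le\tau$. Lemma 6 gives $\eta\le1+\tau^2$.

If $\tau\le1/3$, Lemma 3(iii) yields $\tau_1^4\le16\tau^4\le\tau$.

Suppose that $\tau\ge1/3$. By Lemma 3(ii),

$$\psi(\tau)\ge\frac{1-\tau^2}{1+\tau^2}>1-\tau.$$

The upper bound in (5) then forces $g\ge(1-\tau)/(1+\tau^2)$. The concave function $2\sqrt\tau-1-\tau^2$ is non-negative at $1/3$ and at 1, hence between them. Using also $(1-\tau)/\sqrt\tau\ge-\ln\tau$, we obtain

$$g\ge\frac{1-\tau}{2\sqrt\tau}\ge-\frac{\ln\tau}2.$$

The lower bound in (5) and Proposition 2(b), applied with exponent 1, give $\tau_1\le1-g/2$. Therefore $\tau_1^4\le e^{-2g}\le\tau$.

We turn to the optimal exponent. The function $\rho$ is continuous, because the multiplicity of the eigenvalue 1 is constant. Since $\rho(\eta)\ge|1-\eta|$ and $\rho(1)<1$, it reaches its minimum $\tau^2$ at some $\eta\le1+\tau^2$. If $\tau=0$, then $\eta=1$.

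Suppose that $\tau>0$ and $\eta<1+\tau^2$. Then $(1+\tau^2)\psi(\tau)>1-\tau^2$ by Lemma 3(ii), and $\rho_0^{1+\tau^2}<\tau^2$. Both inequalities persist for some $\tau'<\tau$. Proposition 2(b) gives $\rho(1+\tau'^2)\le\tau'^2$, a contradiction. Hence the only minimizer is $1+\rho_{\rm opt}$.

Finally, if $\eta<\eta_{\rm opt}$, then $\rho(\eta)\ge\rho_{\rm opt}>\eta-1$, and Proposition 5 applies. ■

### C. Extremal examples

*Proof of Lemma 8:* Define $c>0$ by $\omega=1/(1+c^2)$. For $b\to+\infty$, let

$$W=\begin{bmatrix}a&b^{-2}\\1&c\\b^{-3}&b\end{bmatrix},\qquad H^T=\begin{bmatrix}a'&b^{-2}\\1&c\\b^{-3}&b\end{bmatrix}.$$

The upper left $2\times2$ corner of $Y=WH$ tends to $\begin{bmatrix}aa'&a\\a'&1/\omega\end{bmatrix}$. The other entries satisfy $y_{13},y_{31}\sim1/b$, $\;y_{23},y_{32}\sim cb$ and $y_{33}\sim b^2$.

*The data.* Let $\zeta$ and $\zeta'$ satisfy $W^T\zeta=0$, $H\zeta'=0$ and $\zeta_2=\zeta_2'=-1$. Then $\zeta_1\to1/a$, $\zeta_1'\to1/a'$ and $\zeta_3,\zeta_3'=O(1/b)$. Set

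$$N=r\zeta\zeta'^T,\qquad v_{ft}=y_{ft}\big(1-N_{ft}\,y_{ft}^{1-\beta}\big).$$

In the corner, $N_{ft}y_{ft}^{1-\beta}\to(-1)^{f+t}r/\mu_{ft}<1$. Elsewhere, this quantity is $O(b^{\beta-2}+b^{-\beta})$, which tends to 0. Thus $V$ is positive for large $b$.

The gradient of the objective with respect to $Y$ is $N$. As $NH^T=0$ and $W^TN=0$, all positive factorizations $(WG,G^{-1}H)$ are stationary. In particular, $\dim\ker P\ge4$.

*The Hessian form.* With $X=\delta W\,H+W\delta H$,

$$P[z]=\sum_{f,t}\big(1-(2-\beta)N_{ft}y_{ft}^{1-\beta}\big)\,y_{ft}^{\beta-2}X_{ft}^2+2r\,(\zeta^T\delta W)(\delta H\,\zeta').\tag{12}$$

We compute its limit for a fixed vector $z=(z^w,z^h)$. For $f,t\le2$, let $u_f=\delta w_{f1}/w_{f1}$ and $u'_t=\delta h_{1t}/h_{1t}$. We have $w_{f1}p^w_{f1}\to\mu_{f1}+\mu_{f2}$, and similarly for $H$. The norm of these four coordinates thus tends to the one in (7).

For the other entries of $W$,

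$$p^w_{12}\sim b^{2-\beta},\qquad p^w_{22}\sim c^{\beta-1}b^\beta,\qquad p^w_{32}\sim b^{2\beta-1},\qquad p^w_{31}\ge a'y_{31}^{\beta-1}.$$

Up to factors tending to 1, it follows that

$$\delta w_{12}=b^{\beta/2-2}z^w_{12},\qquad\delta w_{22}=c^{1-\beta/2}b^{-\beta/2}z^w_{22},\qquad\delta w_{32}=b^{1-\beta}z^w_{32},$$

and $\delta w_{31}=O(b^{\beta/2-2})$. The transposed relations hold for $H$. Substitution gives the following limits outside the corner:

| $(f,t)$ | $(1,3)$ | $(2,3)$ | $(3,1)$ | $(3,2)$ | $(3,3)$ |
|---|---|---|---|---|---|
| $\lim y_{ft}^{\beta/2-1}X_{ft}$ | $z^w_{12}$ | $z^w_{22}$ | $z^h_{21}$ | $z^h_{22}$ | $z^w_{32}+z^h_{23}$ |

In the corner, $X_{ft}=w_{f1}h_{1t}s_{ft}+o(1)$. The corresponding term of (12) tends to $(\mu_{ft}-(-1)^{f+t}(2-\beta)r)s_{ft}^2$, multiplied by $\omega$ if $f=t=2$.

Finally, $\zeta^T\delta W\to(u_1-u_2,0)$, and similarly for $H$. The last term of (12) tends to

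$$2r(u_1-u_2)(u_1'-u_2')=r\sum_{f,t\le2}(-1)^{f+t}s_{ft}^2.$$

Adding these contributions, we find that $P[z]$ tends to

$$P^\circ+(z^w_{12})^2+(z^w_{22})^2+(z^h_{21})^2+(z^h_{22})^2+(z^w_{32}+z^h_{23})^2,\tag{13}$$

where $P^\circ$ acts on the coordinates $(u,u')$. The coordinates $z^w_{31}$ and $z^h_{13}$ do not appear.

*Regularity and rate.* The form (13) is positive semi-definite, with a kernel of dimension 4. For large $b$, matrix $P$ therefore has eight positive eigenvalues and a kernel of dimension 4. The objective is constant on the stationary manifold $(WG,G^{-1}H)$, and its Hessian is positive definite transversally. Hence $(W,H)$ is a local minimum, and the example is regular.

By (8), $P^\circ$ is admissible. The limit of $M(\eta I)$ is the direct sum of the matrices associated with the terms of (13). Its eigenvalues are those of the model, together with $1-\eta$ four times, $(1-\eta)^2$ once, and 1 three times. By Proposition 2, the eigenvalue 1 has total multiplicity 4 in the limit. It has multiplicity at least 4 for every large $b$. Continuity of the spectrum, jointly in $P$ and $\eta$, concludes the proof. ■

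The last two proofs use two elementary facts. First, for $\eta=1+\tau^2$, equation (2) becomes

$$Q_\eta(\tau)=\tau P-(1-\tau)(I-B)-\frac{\tau(1-\tau)^2}{1+\tau^2}I.\tag{14}$$

The second follows from compactness of the unit sphere.

**(F)** If $R_0\succeq0$, $R_\varepsilon\to R$ as $\varepsilon\to0^+$, and $R$ is positive definite on $\ker R_0$, then $R_0+\varepsilon R_\varepsilon\succ0$ for small $\varepsilon>0$.

We denote by $\mathcal Z$ the hyperplane $u_2=u_2'$ of the model. On it, $(I-B^\circ)[z]=\ell s_{22}^2/2$.

*Proof of Theorem 9:* Divide $\mu$, $r$ and $\ell$ by $(a+1)(a'+1)$, so that $\mu$ is a product probability measure. Taking $r$ close to $-\min(\mu_{12},\mu_{21})$ and adjusting $\omega$, we can give $\ell$ any value in $]0,1/(1+\max(a,a'))[$. We choose $\ell=(1-\varepsilon)/\Lambda$, with $\Lambda=a+a'+1$, and let $\varepsilon\to0^+$. Then

$$P^\circ[z]=P_0[z]+\varepsilon s_{22}^2/\Lambda,\qquad P_0[z]=\sum\mu_{ft}s_{ft}^2-s_{22}^2/\Lambda.$$

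For $\gamma\in\mathbb R$, let $z(\gamma)$ be given by $u=(\gamma-1,\ a+\gamma)$ and $u'=(-\gamma,\ a'+1-\gamma)$. These vectors share the same array $s^\star$. It satisfies $s^\star_{22}=\Lambda$, and $\sum\mu_{ft}s^\star_{ft}s_{ft}=s_{22}$ for every $z$. By the Cauchy-Schwarz inequality, $P_0\succeq0$, and $\ker P_0$ is the plane spanned by the vectors $z(\gamma)$. Hence $P^\circ$ satisfies the hypotheses of Lemma 8, with $\kappa=1$.

*The standard rate.* At $\varepsilon=0$,

$$(2I-B^\circ)[z(\gamma)]=a+a'+\gamma^2+(1-\gamma)^2+\frac{(a+\gamma)^2+(a'+1-\gamma)^2}{\Lambda}.$$

The minimum of this expression is $\Lambda S_\infty/2$, with $S_\infty$ as in (9). Let $\gamma^\star$ be the minimizer. For $\tau=1-\xi\varepsilon$ with $\xi>0$ fixed, we have $Q_1(\tau)/\tau=P_0+\varepsilon R_\varepsilon$, where $R_\varepsilon$ tends to

$$R[z]=s_{22}^2/\Lambda-\xi\,(2I-B^\circ)|_{\varepsilon=0}[z].$$

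If $\xi>2/S_\infty$, then $R$ is negative definite on $\ker P_0$, and Proposition 2(a) applies for small $\varepsilon$. If $\xi<2/S_\infty$, then $R[z(\gamma^\star)]>0$. In that case we apply (F) on a hyperplane that meets $\ker P_0$ exactly along $z(\gamma^\star)$, and then Proposition 2(b). Therefore

$$1-\rho^\circ(1)\sim4\varepsilon/S_\infty.$$

*The optimal rate.* Let $\tau=1-\xi\varepsilon$ with $0<\xi<2$, and let $\eta=1+\tau^2$. On $\mathcal Z$, equation (14) gives $Q_\eta(\tau)/\tau=P_0+\varepsilon R_\varepsilon$, where now $R_\varepsilon[z]\to(1-\xi/2)s_{22}^2/\Lambda$. This limit is positive definite on $\mathcal Z\cap\ker P_0$. By (F) and Proposition 2(b), $\rho^\circ(\eta)\le\tau^2$ for small $\varepsilon$.

Conversely, let $\tau=(1-\varepsilon)/(1+\varepsilon)$. If $\eta\ge1+\tau$, then $\rho^\circ(\eta)\ge\tau$. If $\eta<1+\tau$, then on $\ker P_0$,

$$Q_\eta(\tau)[z]\le\tau P^\circ[z]-(1-\tau)(I-B^\circ)[z]\le\Big(\tau\varepsilon-\tfrac12(1-\tau)(1-\varepsilon)\Big)\frac{s_{22}^2}\Lambda=0,$$

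so $\rho^\circ(\eta)\ge\tau^2$ by Proposition 2(a). Together, these bounds give $1-\inf_\eta\rho^\circ(\eta)\sim4\varepsilon$.

The speed-up of the model thus tends to $S_\infty$. For each $\varepsilon$, Lemma 8 transfers both rates to regular examples. For the optimal rate, the bound $\rho(\eta)\ge|1-\eta|$ confines the minimization to a compact interval.

Finally, $S_\infty$ is continuous. It tends to 2 as $a,a'\to0$, and to 4 as $a\to\infty$ with $a'$ fixed. A diagonal extraction yields every $S^\star\in[2,4]$. ■

*Proof of Theorem 10:* We first recall Young's computation [14]. Suppose that $B=I$ and that the $2\times2$ matrix $C$ has singular values 1 and $\nu\in]0,1[$. By (10), the eigenvalues of $M(\eta I)$ are 1, $(1-\eta)^2$, and the squares of the roots of

$$\sigma^2-\eta\nu\sigma+\eta-1=0.$$

Hence $\rho_+(1)=\nu^2$. For $\eta=2/(1+\sqrt{1-\nu^2})$, the root is double and $\rho_+(\eta)=\eta-1$. Consequently,

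$$\frac{1-\rho_+(\eta)}{\sqrt{1-\rho_+(1)}}=\frac{2}{1+\sqrt{1-\nu^2}}\longrightarrow2\qquad\text{as }\nu\to1.\tag{15}$$

*Case $|\beta-1|\ge1$.* Let $W^T=H=(1,1)$ and $v_{ft}=1-(-1)^{f+t}r$, with $r=\nu/(\beta-1)$. Then $V$ is positive and $(W,H)$ is stationary. Its Hessian form is (7) with $\mu_{ft}=1$ and $\ell=0$. Thus $B=I$, and $C$ has singular values 1 and $\nu$. The example is regular, and (15) applies.

*Case $0<\beta<1$.* In the model, take $r=0$ and $a=a'$, and divide the weights by $q=a^\beta$. Then $P^\circ[z]=qs_{11}^2+s_{12}^2+s_{21}^2+\omega\mu_{22}s_{22}^2$, so Lemma 8 applies. As $\omega\to0$, both $\mu_{22}$ and $\ell$ tend to 0. Hence $B^\circ\to I$ and

$$C\to\begin{bmatrix}q/(1+q)&(1+q)^{-1/2}\\(1+q)^{-1/2}&0\end{bmatrix},$$

whose singular values are 1 and $\nu=1/(1+q)$. The eigenvalue 1 of $M(\eta I)$ remains simple in this limit, so the rates converge. We conclude by (15), letting $q\to0$ and extracting a diagonal sequence.

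*Case $1<\beta<2$.* Take $a=a'$ with $q=a^\beta>1/(\beta-1)$. After division by $q$, the weights are

$$\mu_{11}=q,\qquad\mu_{12}=\mu_{21}=1,\qquad\mu_{22}=q'=\omega^{1-\beta}/q.$$

The number $q'$ can be made arbitrarily large, and we fix $q'\ge q$. For $\varepsilon\in]0,1/2]$, let $r=(1-\varepsilon)/(\beta-1)$. Then (6) holds, $0\le\ell\le q'$, and

$$P^\circ[z]=(q+1-\varepsilon)s_{11}^2+(q'+1-\varepsilon-\ell)s_{22}^2+\varepsilon(s_{12}^2+s_{21}^2).$$

The first two coefficients are at least $1/2$. In particular, Lemma 8 applies.

On the plane $s_{11}=s_{22}=0$, the Cauchy-Schwarz inequality gives

$$P^\circ[z]=2\varepsilon(u_1-u_2)^2\le\varepsilon'\|z\|^2,\qquad\varepsilon'=\frac{\varepsilon}{q+1}+\frac{\varepsilon}{q'+1}.$$

Since $Q_1(\tau)\preceq\tau(P^\circ-(1-\tau)I)$, Proposition 2(a) applies with $\tau=1-\varepsilon'$. Hence $0<1-\rho^\circ(1)\le2\varepsilon'$.

Now fix $\xi>0$ with $\xi^2<2/(q+1)$, and let $\tau=1-\xi\sqrt\varepsilon$ and $\eta=1+\tau^2$. For small $\varepsilon$, equation (14) gives, on $\mathcal Z$,

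$$Q_\eta(\tau)[z]\ge\tfrac14\big(s_{11}^2+s_{22}^2\big)+\varepsilon\Big(\tau\big(s_{12}^2+s_{21}^2\big)-\tfrac12\xi^2\|z\|^2\Big).$$

In $\mathcal Z$, the first term vanishes only on the line spanned by $u=(1,0)$, $u'=(-1,0)$. At this vector, the factor multiplying $\varepsilon$ tends to $2-\xi^2(q+1)>0$. By (F) and Proposition 2(b), $\rho^\circ(\eta)\le\tau^2$ for small $\varepsilon$. Letting $\xi^2$ approach $2/(q+1)$, we obtain

$$\liminf_{\varepsilon\to0}\frac{1-\inf_\eta\rho^\circ(\eta)}{\sqrt{1-\rho^\circ(1)}}\ge2\sqrt{\frac{q'+1}{q+q'+2}}.$$

The right-hand side tends to 2 as $q'\to\infty$. Lemma 8 and a diagonal extraction conclude the proof. ■
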